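\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,float}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\floatstyle{boxed}
\newfloat{algorithm}{t}{loa}
\floatname{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\wO}{\widetilde{O}}
\newcommand{\eqdef}{\coloneqq}
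\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator*{\pr}{\mathbf{Pr}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\title{Efficient Robust Mean Estimation with Mean-Shift Contamination\\ for General Base Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computational complexity of estimating the mean of a translate of a known base distribution $D$ on $\R^d$, when an $\alpha$-fraction of the samples come from arbitrary other translates. Recent work bounded the sample complexity of this task for general $D$, using an estimator whose running time is exponential in $d$. Polynomial-time consistent estimators were known only for the Gaussian and for distributions with slowly decaying characteristic functions.

We show that for \emph{every} base distribution with bounded covariance, estimation to error $\eps$ reduces to estimation in a subspace whose dimension depends only on $\alpha/\eps$. The reduction uses a number of samples nearly linear in $d$ and runs in sample-polynomial time. This yields efficient consistent estimators for all sub-Gaussian and all log-concave base distributions. For the sub-Gaussian class, the dependence on the accuracy is optimal up to a logarithmic factor in the exponent. We also show that if the characteristic function has magnitude at least $\delta$ on a ball of radius $O(\alpha/\eps)$, then $\wO(d/(\alpha\delta)^2)$ samples and sample-polynomial time suffice, with no other assumption. Finally, we prove an information-computation gap. Under the Learning With Errors assumption, there are strongly log-concave base distributions for which inverse-polynomial error is attainable with polynomially many samples, but not in polynomial time.
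\end{abstract}

\section{Introduction}\label{sec:intro}

A central goal of algorithmic robust statistics is to match, in polynomial time, the guarantees of robust estimators whose direct implementation takes time exponential in the dimension \cite{DK23}. Most of this theory concerns arbitrary outliers, as in Huber's model \cite{Hub64}. There, an $\alpha$-fraction of outliers forces error $\Omega(\alpha)$ for a Gaussian mean, however many samples are available. Smaller error becomes possible when the outliers are subject to the same noise as the inliers. The following model, which goes back to the estimation of empirical nulls in multiple testing \cite{Efr04,CJ10}, describes this situation.

\begin{definition}[Mean-Shift Contamination Model]\label{def:model}
Let $D$ be a known distribution over $\R^d$ and let $\alpha\in(0,0.49]$. For an unknown $\mu\in\R^d$ and an unknown, arbitrary distribution $Q$, put $\nu\eqdef(1-\alpha)\delta_\mu+\alpha Q$. An $\alpha$-mean-shift contaminated sample is $x=z+y$, where $z\sim\nu$ and $y\sim D$ are independent. The goal is to estimate $\mu$ to Euclidean error $\eps$.
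\end{definition}

Kotekal and Gao \cite{KG25} determined the minimax rate for the univariate Gaussian. Diakonikolas, Iakovidis, Kane and Liu \cite{DIKL26} treated general base distributions through the characteristic function $\phi_D$. They call $\omega$ a \emph{frequency witness} for an error vector $v$ if $|\phi_D(\omega)|\ge\delta$ and $e^{i\omega\cdot v}$ is at distance at least a suitable multiple of $\alpha$ from $1$. If every $v$ with $\|v\|\ge\eps$ has a witness, then, under regularity conditions, $\wO_\alpha(d/\delta^2)$ samples suffice. They also prove a qualitatively matching univariate lower bound. Their estimator searches over covers of size exponential in $d$.

Two efficient algorithms are known in high dimensions. The algorithm of Diakonikolas, Iakovidis, Kane and Pittas \cite{DIKP25} rests on exact Gaussian identities and applies to $D=\mathcal N(0,I)$. The algorithm of Kalavasis, Kothari, Li and Zampetakis \cite{KKLZ26} applies to general $D$, but divides by $\phi_D$ at frequencies of norm $\poly(d)/\eps$. It is efficient when $\phi_D$ decays polynomially, as for the multivariate Laplace distribution. For the Student or logistic distributions its sample bound is exponential in $d$, even at constant accuracy. This leaves the following questions. \emph{Is consistent estimation possible in polynomial time for broad classes of base distributions, such as all sub-Gaussian or all log-concave ones? Can the sample complexity given by frequency witnesses always be matched by an efficient algorithm?} We answer the first question affirmatively. The answer to the second is negative under a standard cryptographic assumption, and we give general conditions under which it becomes positive.

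\subsection{Our Results}

Throughout, $\eps\le\alpha$ and
\[
T\eqdef\alpha/\eps\ge1
\]
is the factor by which the target error lies below the contamination rate. Our main result removes the dimension from the problem. It makes no assumption on the characteristic function.

\begin{theorem}[Informal Main Result; see Theorem~\ref{thm:reduction}]\label{thm:i1}
Let $D$ be any distribution with mean zero and covariance at most $I$. From $\wO(d)\,2^{O(T^2)}/\alpha^2$ contaminated samples, in sample-polynomial time, one can compute an affine subspace of dimension $2^{O(T^2)}$ that passes within distance $\eps$ of $\mu$.
\end{theorem}

The subspace cannot in general be replaced by a point, since consistent estimation is impossible when $\phi_D$ has compact support \cite{DIKL26}. The theorem shows that any such obstruction is confined to boundedly many directions, and that these can be found efficiently. Our second result gives a condition under which no directions are left over.

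\begin{theorem}[Informal; see Theorem~\ref{thm:ray}]\label{thm:i2}
Let $D$ be any distribution with $|\phi_D(\omega)|\ge\delta$ for $\|\omega\|\le CT$, except possibly on a small fraction of each ray. Then $\mu$ can be estimated to error $\eps$ from $\wO(d/(\alpha\delta)^2)$ contaminated samples in sample-polynomial time.
\end{theorem}

This is the sample bound of the exponential-time estimator of \cite{DIKL26}, with $\delta$ measured on a ball. The radius of the ball does not depend on $d$. It is the smallest possible up to a constant, because a witness for a vector of norm $\eps$ has norm $\Omega(T)$. No moments or smoothness are required.

Table~\ref{tab} lists consequences of the two theorems, which are proved in Appendix~\ref{app:apps}. We highlight three of them.
\begin{enumerate}[leftmargin=*]
\item Every sub-Gaussian and every log-concave base distribution admits a consistent estimator that, at each fixed accuracy, uses $\wO(d)$ samples and $\poly(d)$ time. The exponent of $d$ does not depend on the accuracy. To our knowledge, no polynomial-time consistent estimator was known for either class.
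\item For every Gaussian scale mixture, including the multivariate Student, Cauchy and stable laws, we attain error $O(\eps)$ efficiently from $\wO(d/\alpha^2)\,n^*(\eps)^2$ samples. Here $n^*(\eps)$ is the optimal sample complexity for that same distribution.
\item If $D$ has bounded covariance and has efficiently computable witnesses of bounded norm, then $\wO_\alpha(d+1/\delta^2)$ samples and polynomial time suffice, whatever the shape of the set of witnesses.
\end{enumerate}

\begin{table}[t]
\caption{Sample complexity of sample-polynomial time estimation, with $T=\alpha/\eps$. A factor $\alpha^{-2}$ is omitted from the upper bounds. The lower bounds hold for all estimators; in the first three rows they come from the Gaussian member of the class.}\label{tab}
\centering\small\medskip
\begin{tabular}{@{}lcc@{}}
\toprule
Base distribution & Upper bound (efficient) & Lower bound\\
\midrule
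Any sub-Gaussian & $\wO(d)\,2^{O(T^2)}+2^{O(T^2\log 2T)}$ & $2^{\Omega(T^2)}$\\
Any isotropic log-concave & $\wO(d)\,2^{O(T^2)}+\exp(2^{O(T^2)})$ & $2^{\Omega(T^2)}$\\
Any infinitely divisible with $\Cov\preceq I$ & $\wO(d)\,2^{O(T^2)}$ & $2^{\Omega(T^2)}$\\
Isotropic $p$-stable & $\wO(d)\,2^{O(T^p)}$ & $2^{\Omega(T^p)}$\\
Multivariate Student or Cauchy & $\wO(d)\,2^{O(T)}$ & $2^{\Omega(T)}$\\
Multivariate Laplace & $\wO(d)\,T^4$ & $\Omega(T^2)$\\
\bottomrule
\end{tabular}
\end{table}

One may hope for a single algorithm that runs in time $\poly(d,1/\eps,1/\delta)$ under the witness condition alone. Our last result rules this out.

\begin{theorem}[Informal; see Theorem~\ref{thm:hard}]\label{thm:i3}
Assume that Learning With Errors (LWE) is hard. There are explicitly described, symmetric, strongly log-concave base distributions that satisfy the witness condition with $\eps,\delta=1/\poly(d)$, so that $\poly(d)$ samples suffice for error $\eps$, and for which no polynomial-time algorithm attains error $\eps$.
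\end{theorem}

\paragraph{Related Work}
The idea of reducing the dimension with a reweighted second moment matrix of the shifts is due to \cite{DIKP25}. Their weights are isotropic and are computed from Gaussian identities. Ours are anisotropic, adapt to the outliers, and are computed by deconvolution. For the Gaussian itself and constant $\alpha$, their bound $\wO(d/\eps^{2+o(1)}+2^{O(1/\eps^2)})$ is stronger than our general one. Division of the empirical characteristic function by $\phi_D$ is common to \cite{KG25,KKLZ26,DIKL26}.

We use several other known ideas. Matrix multiplicative weights with halving epochs was applied to robust mean estimation in \cite{DHL19}, and a variant that sets aside a few directions appears in \cite{DKKLT21}. Our confidence matrices follow Minsker's matrix version of Catoni's method \cite{Min18}. The concentration of $\phi_D$ at a random frequency is the phenomenon behind the theorems of Sudakov \cite{Sud78} and Diaconis and Freedman \cite{DF84} on random projections. LWE was connected to continuous estimation problems in \cite{BRST21,GVV22}, where the secret is a hidden direction of periodicity. In our reduction all frequencies are public and the secret is the location. The reduction uses a multivariate relative of the Fourier matching in \cite{KG25,DIKL26}.

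\subsection{Notation and Preliminaries}

We set $\phi_P(\omega)\eqdef\E_{x\sim P}[e^{i\omega\cdot x}]$ and use the same convention for the Fourier transform $\widehat f$. It differs from that of \cite{DIKL26} by a factor $2\pi$ in $\omega$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We write $\|v\|_W^2=v^\top Wv$ and $\langle A,B\rangle=\tr(AB)$, and $\Pi_V$ is the orthogonal projector onto a subspace $V$. The letters $c,C$ and the symbol $\lesssim$ refer to positive absolute constants. We read $\log d$ as $\max(1,\ln d)$. The notation $\wO$ hides powers of $\log d$ and, when $D$ lacks moments, a doubly logarithmic dependence on an a priori bound for $\|\mu\|/\eps$.

As in \cite{DIKL26}, algorithms know $\alpha$ and have a value oracle for $\phi_D$. Our upper bounds count real arithmetic operations, with eigendecompositions at polynomial cost. In the lower bound, an algorithm reads polynomially many bits of each real number. We will often use the identity
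\begin{equation}\label{eq:psi}
\frac{\E[e^{i\omega\cdot x}]}{\phi_D(\omega)}=\phi_\nu(\omega)=(1-\alpha)e^{i\omega\cdot\mu}+\alpha\phi_Q(\omega).
\end{equation}
By Hoeffding's inequality, $O(\log(m/\beta)/(t\delta)^2)$ samples determine $\phi_\nu$ to error $t$ at $m$ given frequencies with $|\phi_D|\ge\delta$, except with probability $\beta$.

\section{Our Techniques}\label{sec:tech}

\paragraph{Upper Bound}
Suppose first that we could compute weighted moments of the hidden shifts $z$. For a positive definite matrix $W$, give $z$ the weight $(1+\|z-\mu\|_W^2)^{-2}$ and consider
\begin{equation}\label{eq:M}
M(W)\eqdef\E_{z\sim\nu}\left[\frac{(z-\mu)(z-\mu)^\top}{(1+\|z-\mu\|_W^2)^2}\right].
\end{equation}
Only outliers contribute, so $\langle M(W),W\rangle\le\alpha$. The matrix $-M(W)$ is the gradient of a convex function of $W$. At a minimizer of that function subject to $\tr W\le\tau^2$ we therefore have $M(W)\preceq(\alpha/\tau^2)I$. By Cauchy--Schwarz, the weighted mean of the shifts is then within $O(\alpha/\tau)$ of $\mu$. Thus a trace budget $\tau^2=O(T^2)$ suffices in every dimension.

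The shifts are not observed. However, a weight of this shape is an average of waves $e^{i\omega\cdot z}$, where $\omega$ is random with covariance at most $W$, and \eqref{eq:psi} lets us estimate each wave. These frequencies have norm about $\sqrt{\tr W}\le\tau$. This is why a ball of dimension-free radius is enough. The weight has to be centered near $\mu$, but only in the norm $\|\cdot\|_W$. Univariate estimates along the eigenvectors of $W$ provide such a center.

We do not try to estimate $M(W)$ in operator norm, since the deconvolution noise may be large in a few directions. With nearly linearly many samples we instead compute an upper bound $U\succeq M(W)$ that still satisfies $\langle U,W\rangle\lesssim\alpha$. This is all that matrix multiplicative weights needs to find a good $W$ in $O(\log^2d)$ rounds. Theorem~\ref{thm:i2} follows.

For a general distribution, $\phi_D$ may vanish on large parts of a ray. The key observation is that this cannot affect a matrix $W$ whose eigenvalues are all small. If $\omega\sim\mathcal N(0,W)$, then $\phi_D(\omega)$ has mean $\E_y[e^{-\|y\|_W^2/2}]\ge e^{-\tr W/2}$ and fluctuations of order $\|W\|_{\mathrm{op}}^{1/2}$. We therefore cap the eigenvalues of $W$, and set aside every direction in which the algorithm asks to exceed the cap. The trace budget bounds the number of such directions. Recursing on them gives Theorem~\ref{thm:i1}.

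\paragraph{Lower Bound}
We multiply the Gaussian density by $1+\eta\sum_j\cos(\omega_j\cdot x)$, for high frequencies $\omega_j$ and a small $\eta$. The $\omega_j$ are then witnesses, and the samples reveal the phases $\omega_j\cdot\mu$ modulo $2\pi$ up to errors chosen by the adversary. Recovering $\mu$ from such phases is an LWE problem. For a reduction we must generate samples from the noisy phases alone, although the Gaussian envelope also moves with $\mu$. We construct an outlier distribution that moves the envelope back to the origin and, at the same time, installs the prescribed phases.

\section{Computationally Efficient Algorithm}\label{sec:upper}

We begin with the formal statements. Let $\zeta_d\eqdef c_0/d^4$ for a sufficiently small absolute constant $c_0$.

\begin{definition}[Ray condition]
A distribution $D$ satisfies the $(\rho,\delta,\zeta)$-ray condition if, for every $\omega$ with $\|\omega\|\le\rho$, the set $\{r\in[0,1]:|\phi_D(r\omega)|<\delta\}$ has measure at most $\zeta$.
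\end{definition}

\begin{theorem}[Estimation from a ball of frequencies]\label{thm:ray}
Let $D$ satisfy the $(\rho,\delta,\zeta_d)$-ray condition and let $\|\mu\|\le R$. Given $\rho,\delta,R$, there is an algorithm that draws
\[
n=O\left(\frac{d\log^3d+\log^2d\,\log\log(3+\rho R)}{\alpha^2\delta^2}\right)
\]
contaminated samples, runs in time $\poly(n,\log(3+\rho R))$, and with probability at least $0.99$ outputs $\widehat\mu$ with $\|\widehat\mu-\mu\|\lesssim\alpha/\rho$.
\end{theorem}

\begin{theorem}[Dimension reduction]\label{thm:reduction}
Let $D$ have mean zero and $\Cov(D)\preceq I$. There is an algorithm that draws $n=\wO(d)\,2^{O(T^2)}/\alpha^2$ contaminated samples, runs in time $\poly(n)$, and outputs a vector $\widehat\mu$ and a linear subspace $V$ such that, with probability at least $0.9$,
\[
\dim V\le2^{O(T^2)}\qquad\text{and}\qquad\dist(\mu-\widehat\mu,V)\le\eps.
\]
\end{theorem}

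Both theorems use Algorithm~\ref{alg}, with different distributions of frequencies.

\subsection{Weighted Moments of the Shifts}

Let $p$ be either the standard Gaussian density or the \emph{spline} density, by which we mean the density of a sum of six independent uniform variables on $[-1/6,1/6]$. Given $W\succ0$, work in an orthonormal eigenbasis of $W$, and draw
\[
\omega=rW^{1/2}s,\qquad r\sim\mathrm{Unif}[0,1],\quad s\sim p^{\otimes d}.
\]
We say that $W$ is \emph{$\delta$-visible} if $\pr[|\phi_D(\omega)|<\delta]\le\zeta_d$. A \emph{center} for $W$ is a vector $\theta$ with $\|\theta-\mu\|_W\le\alpha$. Given a center, we write $w=W^{1/2}(z-\theta)$ and $w_0=W^{1/2}(\mu-\theta)$. Since $\|w_0\|\le1/2$,
\begin{equation}\label{eq:compare}
\tfrac12(1+\|w\|^2)\le1+\|z-\mu\|_W^2\le2(1+\|w\|^2).
\end{equation}

The first lemma gives nearly unbiased estimators of the weighted moments. It is important that their norms are bounded independently of $d$.

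\begin{lemma}[Deconvolved moments]\label{lem:kernel}
Let $W$ be $\delta$-visible with center $\theta$. There is a function $K:\R^d\to(0,1]$ with
\[
c(1+\|w\|^2)^{-2}\le K(w)\le C(1+\|w\|^2)^{-2},\qquad K(w)\ge1-\|w\|^2/2,
\]
and there are functions $F_0,F_1,F_2$ on $\R^d$, with scalar, vector and symmetric matrix values, such that for $\ell=0,1,2$ and a contaminated sample $x$,
\[
\sup\|F_\ell\|\le\Gamma\eqdef C/\delta,\qquad
\Big\|\E[F_\ell(x)]-\E_{z\sim\nu}[K(w)w^{\otimes\ell}]\Big\|\le\frac{\alpha}{10d}.
\]
Each value $F_\ell(x)$ can be computed to error $t$, except with probability $\beta$, in time $\poly(d/(\delta t\beta))$.
\end{lemma}

\begin{lemma}[Upper confidence matrix]\label{lem:ucb}
There is an absolute constant $C_1\ge1$ with the following property. Given a $\delta$-visible $W$, a center, and $O(d\log(d/\beta)/(\alpha\delta)^2)$ fresh samples, one can compute in time $\poly(d/(\alpha\delta\beta))$ a symmetric matrix $U$ such that, with probability $1-O(\beta)$,
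\[
U\succeq M(W)\qquad\text{and}\qquad\langle U,W\rangle\le C_1\alpha.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:upper}.

\subsection{Finding the Weights}

\begin{algorithm}[t]
\textbf{Input:} a trace budget $\tau^2$, an eigenvalue cap $\lambda\ge\tau^2/d$, a threshold $\delta$, and a routine that computes centers.\\
\textbf{Output:} a vector $\widehat\mu$ and a subspace $V$.
\begin{enumerate}[leftmargin=*]
\item Set $W\gets\frac{\tau^2}{2d}I$, $E\gets\R^d$, $\Lambda\gets\alpha d/\tau^2$ and $J\gets\lceil8\log d\rceil$.
\item While $\Lambda\ge64C_1\alpha/\tau^2$ and $E\ne\{0\}$, run the following epoch. Set $b\gets16C_1\alpha/\Lambda$. For $j=1,\dots,J$, with $\Sigma_j,\Pi_j,U_j,G_j$ acting on $E$ and extended by zero:
\begin{enumerate}[(a),nosep]
\item Let $\Sigma_j$ be $\exp(G_1+\dots+G_{j-1})$ divided by its trace.
\item Let $\Pi_j$ project onto the span of the eigenvectors of $\Sigma_j$ in $E$ with eigenvalue at most $\lambda/\tau^2$. Set $W_j\gets W+b\,\Pi_j\Sigma_j\Pi_j$.
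\item Compute a center for $W_j$, apply Lemma~\ref{lem:ucb} to get $U$, and set $U_j\gets\Pi_EU\Pi_E$.
\item Set $G_j\gets\Pi_jU_j(\Lambda I+U_j)^{-1}\Pi_j$.
\end{enumerate}
Then set $W\gets\frac1J\sum_jW_j$, $E\gets\bigcap_j\operatorname{range}(\Pi_j)$ and $\Lambda\gets\Lambda/2$.
\item Compute a center $\theta$ for $W$, and the averages $\overline F_0,\overline F_1$ of $F_0,F_1$ over fresh samples.
\item Output $\widehat\mu=\theta+W^{-1/2}\overline F_1/\overline F_0$ and $V=E^\perp$.
\end{enumerate}
\caption{Mean estimation by reweighting the hidden shifts.}\label{alg}
\end{algorithm}

\begin{proposition}\label{prop:main}
Suppose that every $W$ with $0\prec W\preceq\lambda I$ and $\tr W\le\tau^2$ is $\delta$-visible, and that a routine returns a center for any such $W$. Using $O(\log^2d)$ calls to the routine, $O(d\log^2d\,\log(d/\beta)/(\alpha\delta)^2)$ samples and time $\poly(d/(\alpha\delta\beta))$, one can find $\widehat\mu,V$ such that, with probability $1-\beta$,
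\[
\dist(\mu-\widehat\mu,V)\lesssim\alpha/\tau,\qquad\dim V\lesssim(\tau^2/\lambda)\log^2d.
\]
If $\lambda\ge\tau^2$, then $V=\{0\}$.
\end{proposition}

\begin{proof}
If $\lambda<\tau^2/d$, take $V=\R^d$. Otherwise run Algorithm~\ref{alg}. It has at most $\log_2d$ epochs. The value of $b$ doubles from one epoch to the next and never exceeds $\tau^2/4$, so these values sum to at most $\tau^2/2$. Hence every $W$ and $W_j$ has trace at most $\tau^2$ and eigenvalues in $[\tau^2/(2d),\lambda]$, and is $\delta$-visible. We condition on the success of all $O(\log^2d)$ applications of Lemma~\ref{lem:ucb}.

Each $\Sigma_j$ has fewer than $\tau^2/\lambda$ eigenvalues above $\lambda/\tau^2$. This gives both claims about $\dim V$.

We next show that every epoch preserves the invariant
\begin{equation}\label{eq:inv}
u^\top M(W)u\le\Lambda\quad\text{for all unit }u\in E.
\end{equation}
It holds initially, because $t/(1+at)^2\le1/(4a)$ for $t\ge0$ and $\pr[z\ne\mu]\le\alpha$. Consider an epoch, and let $L_j=U_j(\Lambda I+U_j)^{-1}$. Then $0\preceq L_j\preceq I$ and $L_j\preceq U_j/\Lambda$. Since $b\,\Pi_j\Sigma_j\Pi_j\preceq W_j$, Lemma~\ref{lem:ucb} gives
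\[
\langle G_j,\Sigma_j\rangle=\langle L_j,\Pi_j\Sigma_j\Pi_j\rangle\le\frac{C_1\alpha}{b\Lambda}=\frac1{16}.
\]
Let $\Phi_j=\tr\exp(G_1+\dots+G_j)$, computed on $E$. The Golden--Thompson inequality and $e^{G_j}\preceq I+2G_j$ give $\Phi_j\le\Phi_{j-1}(1+2\langle G_j,\Sigma_j\rangle)$. Thus $\Phi_J\le de^{J/8}$, and
\begin{equation}\label{eq:regret}
\textstyle\sum_jG_j\preceq(\log d+J/8)I\preceq(J/4)I.
\end{equation}
Let $M_j=\Pi_EM(W_j)\Pi_E$. Since $W_j\succeq W$, we have $M(W_j)\preceq M(W)$, so $M_j\preceq\Lambda I$ by \eqref{eq:inv}. The function $t/(\Lambda+t)$ is operator monotone and $U_j\succeq M_j$. Therefore
\[
L_j\succeq M_j(\Lambda I+M_j)^{-1}\succeq M_j/(2\Lambda).
\]
Let $u$ be a unit vector in the range of every $\Pi_j$. The map $W\mapsto u^\top M(W)u$ is convex, so by \eqref{eq:regret},
\[
u^\top M\Big(\frac1J\sum_jW_j\Big)u\le\frac1J\sum_ju^\top M_ju\le\frac{2\Lambda}J\sum_ju^\top G_ju\le\frac\Lambda2.
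\]
This proves the invariant. At termination, $u^\top M(W)u\lesssim\alpha/\tau^2$ for all unit $u\in E$.

It remains to analyze the last two steps. Let $Z=\E[K(w)]$, $Y=\E[K(w)w]$ and $\bar\mu=\theta+W^{-1/2}Y/Z$. We have $Z\ge(1-\alpha)K(w_0)\ge7/16$ and $\|Y\|\lesssim1$. Also $\bar\mu-\mu=\E[K(w)(z-\mu)]/Z$. For a unit $u\in E$, Cauchy--Schwarz and \eqref{eq:compare} yield
\[
\big(u\cdot(\bar\mu-\mu)\big)^2\lesssim\pr[z\ne\mu]\,\E\big[K(w)^2(u\cdot(z-\mu))^2\big]\lesssim\alpha\,u^\top M(W)u\lesssim\alpha^2/\tau^2.
\]
By Lemma~\ref{lem:kernel} and Fact~\ref{fact:conc}(i), with $O(d\,\Gamma^2\log(2/\beta)/\alpha^2)$ samples the computed values $\overline F_0,\overline F_1$ are within $\alpha/(4\sqrt d)$ of $Z,Y$. As $\|W^{-1/2}\|_{\mathrm{op}}\le\sqrt{2d}/\tau$, this gives $\|\widehat\mu-\bar\mu\|\lesssim\alpha/\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ray}}

Centers come from the following version of phase unwrapping, proved in Appendix~\ref{app:upper}.

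\begin{lemma}[Univariate estimates]\label{lem:1d}
Let $D$ satisfy the $(\rho,\delta,1/202)$-ray condition, let $\|\mu\|\le R$, and put $L=\log(3+\rho R)$. Given $m$ unit vectors $u$, one can estimate every $u\cdot\mu$ to error $2\pi\alpha/\rho$, with probability $1-\beta$, using $n=O(\log(mL/\beta)/(\alpha\delta)^2)$ samples and time $\poly(n,m,d,L)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ray}]
Use the spline density, with $\tau=\rho/(2\pi)$ and $\lambda=\tau^2$. Let $\tr W\le\tau^2$. Since $s\in[-1,1]^d$ in the eigenbasis of $W$, we have $\|W^{1/2}s\|^2\le\tr W\le\rho^2$. Applying the ray condition for each fixed $s$ shows that $W$ is $\delta$-visible.

Apply Lemma~\ref{lem:1d} with fresh samples to the $d$ eigenvectors of $W$, and let $\theta$ have the resulting coordinates. Then $\|\theta-\mu\|_W^2\le(\alpha/\tau)^2\tr W\le\alpha^2$, so $\theta$ is a center. Proposition~\ref{prop:main} now applies with $V=\{0\}$. We run it with $\beta=1/200$, and give each call to Lemma~\ref{lem:1d} failure probability $c/\log^2d$.
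\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduction}}

We now use the Gaussian density $p$. Call $D$ \emph{sub-Gaussian} if $\E[e^{v\cdot y}]\le e^{\|v\|^2/2}$ for all $v$. This implies mean zero and $\Cov(D)\preceq I$. Part (ii) of the next lemma is needed only for the applications, and is proved in Appendix~\ref{app:upper}.

\begin{lemma}[Flat matrices are visible]\label{lem:flat}
Let $D$ have mean zero and $\Cov(D)\preceq I$, let $\tau\ge1$, and put $\delta=\frac12e^{-\tau^2/2}$. Every $W$ with $0\prec W\preceq\lambda I$ and $\tr W\le\tau^2$ is $\delta$-visible, provided that
\begin{enumerate}[(i),nosep]
\item $\lambda\le ce^{-\tau^2}/\log d$, or
\item $D$ is sub-Gaussian and $\lambda\le c/(\tau^4\log^2d)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of (i)]
Fix $r\in[0,1]$ and let $f(s)=\operatorname{Re}\phi_D(rW^{1/2}s)$. By Jensen's inequality,
\[
\E_s[f(s)]=\E_y\big[e^{-r^2\|y\|_W^2/2}\big]\ge e^{-\tr W/2}\ge2\delta.
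\]
As $\E|u\cdot y|\le1$ for unit $u$, the function $\phi_D$ is $1$-Lipschitz, so $f$ is $\sqrt\lambda$-Lipschitz. Fact~\ref{fact:conc}(ii) gives $\pr[f(s)<\delta]\le e^{-\delta^2/(2\lambda)}\le\zeta_d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
We first compute one vector that will be a center for all matrices. Each coordinate of a sample is within $20$ of the corresponding coordinate of $\mu$ with probability more than $0.508$. After subtracting the coordinatewise median of $O(\log d)$ samples we may thus assume $\|\mu\|\le20\sqrt d$. Moreover $|\phi_D(\omega)|\ge1-\|\omega\|^2/2$, so Theorem~\ref{thm:ray} applies with $\rho=1$ and $\delta=1/2$. From $\wO(d)/\alpha^2$ samples we obtain $\theta_0$ with
\begin{equation}\label{eq:theta0}
\|\theta_0-\mu\|\le C_2\alpha.
\end{equation}
This is a center for every $W\preceq C_2^{-2}I$, which covers the matrices in Lemma~\ref{lem:flat} if $c$ is small.

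Projected onto a subspace of dimension $m$, the samples again follow Definition~\ref{def:model}. The projected base distribution has mean zero and covariance at most $I$, its characteristic function is a restriction of $\phi_D$, and \eqref{eq:theta0} is preserved. A \emph{round} with parameter $\tau\ge1$ applies Proposition~\ref{prop:main} to fresh projected samples, with $\delta$ and $\lambda=ce^{-\tau^2}/\log m$ from Lemma~\ref{lem:flat}(i), and with $\beta=1/(100m)$. It uses $O(e^{\tau^2}m\log^3m/\alpha^2)$ samples. It determines the projection of $\mu$ to error $O(\alpha/\tau)$, apart from its component in a new subspace of dimension at most $Ce^{2\tau^2}\log^3m$.

Let $\tau_0=C_3T$ for a large constant $C_3$. Run one round on $\R^d$ with $\tau=\tau_0$. Then, as long as the current subspace has dimension $m>e^{8\tau_0^2}$, run a round on it with $\tau^2=\frac18\log m$. Such a round reduces the dimension to at most $Cm^{1/4}\log^3m\le\sqrt m$. Let $V$ be the last subspace, so that $\dim V\le e^{8\tau_0^2}$. Let $\widehat\mu$ be the sum of the mutually orthogonal components determined in the rounds.

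In the rounds after the first, $\tau$ decreases by a factor of at least $\sqrt2$ each time and stays above $\tau_0$. The errors therefore sum to $O(\alpha/\tau_0)\le\eps$. The failure probabilities of the rounds sum to less than $0.02$. The later rounds start from dimension $2^{O(T^2)}\log^3d$, so together they use $2^{O(T^2)}\poly(\log d)/\alpha^2$ samples.
\end{proof}

\section{Computational Lower Bound}\label{sec:lb}

We use search LWE with a polynomial modulus and a short secret.

\begin{assumption}[LWE]\label{ass:lwe}
Let $m=d^2$ and let $q$ be the least prime above $d^6$. Let $a_1,\dots,a_m$ be uniform in $\{0,\dots,q-1\}^d$. Let the coordinates of $s\in\Z^d$ and $e\in\Z^m$ be independent $\mathcal N(0,d)$ variables rounded to integers, and put $b_j=a_j\cdot s+e_j\bmod q$. No randomized polynomial-time algorithm recovers $s$ from $(a_j,b_j)_{j\le m}$ with probability at least $1/2$ for all large $d$.
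\end{assumption}

This is a standard assumption. LWE with these parameters is at least as hard as approximating worst-case lattice problems within polynomial factors, under quantum reductions \cite{Reg09}, and drawing the secret from the error distribution does not make it easier \cite{ACPS09}.

\begin{theorem}[Information-computation gap]\label{thm:hard}
Fix an integer $\ell\ge1$, and let $\alpha=\alpha(d)\in[1/d,1/4]$ be efficiently computable. For all large $d$ there are $\eps,\delta=d^{-O(\ell)}$ and a family $\mathcal D_d$ of distributions on $\R^d$, each described by $d^2$ vectors, with the following properties.
\begin{enumerate}[(i),leftmargin=*]
\item Every $D\in\mathcal D_d$ has an even density $p_D$ with $(1-\frac1d)I\preceq-\nabla^2\log p_D\preceq(1+\frac1d)I$. From its description one can sample from $D$ and evaluate $p_D$ and $\phi_D$ in polynomial time.
\item For every $D\in\mathcal D_d$ and $\|v\|\ge\eps$, one can find in polynomial time an $\omega$ with $|\sin(\omega\cdot v/2)|\ge1/\sqrt2$ and $\phi_D(\omega)\ge\delta$. Any $\mu$ with $\|\mu\|\le1$ can be estimated to error $\eps$ from $O(\log d/\delta^2)$ samples.
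\item Under Assumption~\ref{ass:lwe}, no polynomial-time algorithm, given the description of $D$ and contaminated samples, attains error $d^\ell\eps$ with probability $2/3$ for all $D\in\mathcal D_d$, all $\|\mu\|\le1$ and all $Q$.
\end{enumerate}
\end{theorem}

\begin{remark}
The estimator in (ii) uses the samples only through $2d^2$ averages of bounded functions. This gap is therefore invisible to statistical query lower bounds.
\end{remark}

We now define the family. Let $g$ be the standard Gaussian density on $\R^d$, and set
\[
h=d^{-10},\quad N=d^{\ell+1},\quad\eps=\sqrt d\,h/N,\quad B=d(d+1),\quad H=2\pi N/h,\quad\eta=\frac1{10\,d^2mH^2}.
\]
For $\omega_1,\dots,\omega_m\in[0,H)^d$ and phases $\vartheta\in\R^m$, let
\[
p^\vartheta(x)=\frac1Z\,g(x)\Big(1+\eta\sum_{j=1}^m\cos(\omega_j\cdot x-\vartheta_j)\Big),
\]
where $Z$ is chosen so that $p^0$ integrates to one. Write $\Xi=\{0,\pm\omega_1,\dots,\pm\omega_m\}$. The family $\mathcal D_d$ consists of the distributions with density $p_D=p^0$ whose frequencies satisfy:
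\begin{enumerate}[nosep]
\item[(S)] the $2m+1$ elements of $\Xi$ are at pairwise $\ell_\infty$-distance more than $2B$;
\item[(W)] for every $v$ with $h/N\le\|v\|_\infty\le4$, some $j$ has $\cos(\omega_j\cdot v)\le0$.
\end{enumerate}

The next two statements are proved in Appendix~\ref{app:lb}. The second says that the adversary can erase all information about $\mu$ other than a list of noisy phases.

\begin{claim}\label{cl:random}
Independent uniform $\omega_j\in[0,H)^d$ satisfy \emph{(S)} and \emph{(W)} with probability $1-o(1)$.
\end{claim}

\begin{lemma}[Planting phases]\label{lem:plant}
There is a density $G$ on $\R^d$, depending only on $d$ and samplable in polynomial time, with the following property for large $d$. Suppose that \emph{(S)} holds, $\|\mu\|_\infty\le d^{-9}$, and $|e^{i\omega_j\cdot\mu}-e^{i\vartheta_j}|\le4\pi d^{-4}$ for all $j$. Then for some $Q$, the density of a contaminated sample is within $e^{-\Omega(d^2)}$ in $L^1$ of
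\[
(1-\alpha)\,p^\vartheta+\alpha\,p^0*G.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:hard}}

\begin{proof}
(i) Let $u(x)=\eta\sum_j\cos(\omega_j\cdot x)$. As $\|\omega_j\|^2\le dH^2$, each of $|u|$, $\|\nabla u\|$ and $\|\nabla^2u\|_{\mathrm{op}}$ is at most $1/(10d)$. Hence $\|\nabla^2\log(1+u)\|_{\mathrm{op}}\le1/d$ and $|Z-1|\le1/(10d)$. Rejection sampling from $g$ produces samples from the normalization of any $p^\vartheta$. Finally,
\begin{equation}\label{eq:hardcf}
Z\phi_D(\omega)=e^{-\|\omega\|^2/2}+\frac\eta2\sum_j\Big(e^{-\|\omega-\omega_j\|^2/2}+e^{-\|\omega+\omega_j\|^2/2}\Big),
\end{equation}
which at $\omega=0$ also gives $Z$.

(ii) Put $\delta=\eta/4$. By \eqref{eq:hardcf}, $\phi_D\ge\delta$ at every $\omega_j$ and on the unit ball. If $\|v\|\ge\eps$, then $\|v\|_\infty\ge h/N$. If $\|v\|_\infty\le4$, then (W) supplies the required frequency. If $|v_k|>4$ for some $k$, take $\pi/v_k$ times the $k$th basis vector.

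To estimate $\mu$, approximate each $\phi_\nu(\omega_j)$ to error $0.01$. Output any $\theta$ in the unit ball such that $(1-\alpha)e^{i\omega_j\cdot\theta}$ is within $\alpha+0.01$ of the $j$th approximation for all $j$. By \eqref{eq:psi}, $\mu$ is such a point. Any such point has $(1-\alpha)|e^{i\omega_j\cdot(\theta-\mu)}-1|\le0.52$, so $\cos(\omega_j\cdot(\theta-\mu))>0$ for all $j$. By (W), $\|\theta-\mu\|<\eps$.

(iii) Given an LWE instance, draw $u_j$ uniformly from $[0,1/q)^d$ and $n_j$ uniformly from $\{0,\dots,N-1\}^d$, and set
\[
\omega_j=\frac{2\pi}h\Big(\frac{a_j}q+u_j+n_j\Big),\qquad\vartheta_j=\frac{2\pi b_j}q.
\]
The $\omega_j$ are independent and uniform in $[0,H)^d$. With probability $1-o(1)$ they define some $D\in\mathcal D_d$, and $\|s\|_\infty,\|e\|_\infty\le d$. On this event $\mu\eqdef hs$ satisfies $\|\mu\|_\infty\le d^{-9}$, and
\[
\omega_j\cdot\mu-\vartheta_j\equiv2\pi(u_j\cdot s-e_j/q)\pmod{2\pi}.
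\]
The right side has magnitude at most $2\pi(d^2+d)/q\le4\pi d^{-4}$, so Lemma~\ref{lem:plant} applies. In particular $\int p^\vartheta=1\pm e^{-\Omega(d^2)}$.

Without knowing $s$, we can now sample from the normalization of $p^\vartheta$ with probability $1-\alpha$, and from $p^0*G$ otherwise. Polynomially many such samples are within total variation distance $o(1)$ of contaminated samples with location $\mu$. An algorithm as in (iii) therefore returns, with probability $2/3-o(1)$, a vector $\widehat\mu$ within $d^\ell\eps=h/\sqrt d<h/2$ of $hs$. Rounding $\widehat\mu/h$ recovers $s$, contrary to Assumption~\ref{ass:lwe}.
\end{proof}

\appendix
\section*{Appendix}
Appendix~\ref{app:facts} records the standard facts that we use. Appendices~\ref{app:upper} and~\ref{app:lb} contain the proofs deferred from Sections~\ref{sec:upper} and~\ref{sec:lb}. Appendix~\ref{app:apps} derives the applications.

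\section{Omitted Facts and Preliminaries}\label{app:facts}

\begin{fact}[See \cite{BLM13,Jan97}]\label{fact:conc}\leavevmode
\begin{enumerate}[(i),nosep]
\item The average of $n$ i.i.d.\ vectors of norm at most $\Gamma$ is within $C\Gamma\sqrt{\log(2/\beta)/n}$ of its mean with probability $1-\beta$.
\item If $f$ is $L$-Lipschitz and $s\sim\mathcal N(0,I)$, then $\pr[f(s)<\E f-t]\le e^{-t^2/(2L^2)}$.
\item If a complex-valued $f\in L^2(\mathcal N(0,I))$ has degree-$j$ Hermite components $f_j$, then $\|f\|_{L^q}^2\le\sum_j(q-1)^j\|f_j\|_{L^2}^2$ for $q\ge2$.
\end{enumerate}
\end{fact}

\begin{fact}[{\cite[Corollary 3.3]{Tro12}}]\label{fact:lieb}
For a fixed symmetric matrix $A$ and a bounded random symmetric matrix $X$, we have $\E\tr\exp(A+X)\le\tr\exp(A+\log\E e^X)$.
\end{fact}

\begin{fact}[{Cartan's estimate \cite[Chapter I, Theorem 11]{Lev80}}]\label{fact:cartan}
Let $f$ be entire with $f(0)=1$, and let $|f|\le M$ on the disc $|t|\le2eR$. For $\gamma\in(0,1)$, we have $\ln|f(t)|\ge-(2+\ln\frac{3e}{2\gamma})\ln M$ for all $|t|\le R$ outside a union of discs whose radii sum to at most $4\gamma R$.
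\end{fact}

\begin{fact}\label{fact:band}
Let $g_1$ be the standard Gaussian density on $\R$. For every $\rho>0$ there is an $f_1\in L^1(\R)$ with $\widehat f_1$ supported in $[-\rho,\rho]$ and $\|g_1-f_1\|_{L^1}\lesssim e^{-\rho^2/16}$.
\end{fact}
\begin{proof}
For $\rho\le1$ take $f_1=0$. Otherwise let $\widehat f_1(\omega)=e^{-\omega^2/2}\psi(\omega/\rho)$, where $\psi$ is a fixed smooth even function that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. For $u=g_1-f_1$, Cauchy--Schwarz and Plancherel give $\|u\|_{L^1}^2\lesssim\|\widehat u\|_{L^2}^2+\|\widehat u\,'\|_{L^2}^2\lesssim\int_{\rho/2}^\infty(1+\omega^2)e^{-\omega^2}d\omega\lesssim e^{-\rho^2/8}$.
\end{proof}

\section{Omitted Content from Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
\emph{The weight.} Let $P=p^{\otimes d}$ and $\chi=\widehat P$. Thus $\chi(w)$ is either $e^{-\|w\|^2/2}$ or $\prod_j\big(\frac{\sin(w_j/6)}{w_j/6}\big)^6$. In both cases,
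\[
\max\{0,\,1-\|w\|^2/2\}\le\chi(w)\le(1+\|w\|^2/108)^{-3}.
\]
The lower bound holds because $s$ has covariance at most $I$. For the spline, the upper bound follows from $(\sin t/t)^2\le(1+t^2/3)^{-1}$ and $\prod_j(1+a_j)\ge1+\sum_ja_j$ for $a_j\ge0$. Define
\[
K(w)=\int_0^14r^3\chi(rw)\,dr.
\]
Then $1-\|w\|^2/2\le K(w)\le1$. Restricting the integral to $r\le1/\|w\|$ gives $K(w)\ge\frac12\min(1,\|w\|^{-4})$. Extending it to all $r>0$ gives $K(w)\lesssim\|w\|^{-4}$.

\emph{Moments as averages of waves.} For a bounded complex function $f(r,s)$ and $\ell\in\{0,1,2\}$, put
\[
\mathcal I_\ell[f]=\operatorname{Re}\Big(i^\ell\int_0^14r^{3-\ell}\int_{\R^d}f(r,s)\,\nabla^\ell P(s)\,ds\,dr\Big).
\]
Integration by parts gives $\int e^{irs\cdot w}\nabla^\ell P(s)\,ds=(-irw)^{\otimes\ell}\chi(rw)$, and hence
\begin{equation}\label{eq:waves}
\mathcal I_\ell[e^{irs\cdot w}]=K(w)\,w^{\otimes\ell}.
\end{equation}
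The entries of $\nabla P/P$ are $A_j=p'(s_j)/p(s_j)$. The entries of $\nabla^2P/P$ are $A_jA_k$ off the diagonal and $B_j=p''(s_j)/p(s_j)$ on it. Under $P$, the variables $A_j$ and $B_j$ have mean zero and bounded second moments. For the spline, this uses that $p$ is $C^4$, is positive on $(-1,1)$, and vanishes to order exactly five at $\pm1$. By independence of the coordinates, the $A_j$ form an orthogonal system in $L^2(P)$, and so do the $B_j$ together with the $A_jA_k$ for $j<k$. Bessel's inequality, applied for each $r$, yields
\begin{equation}\label{eq:bessel}
\|\mathcal I_\ell[f]\|\lesssim\Big(\E_{r,s}|f(r,s)|^2\Big)^{1/2}.
\end{equation}

\emph{The estimators.} With $\omega=rW^{1/2}s$, let
\[
f_x(r,s)=\begin{cases}e^{i\omega\cdot(x-\theta)}/\phi_D(\omega)&\text{if }|\phi_D(\omega)|\ge\delta,\\1&\text{otherwise,}\end{cases}
\qquad F_\ell(x)=\mathcal I_\ell[f_x].
\]
Since $|f_x|\le1/\delta$, the norm bound follows from \eqref{eq:bessel}. Let $\psi(r,s)=\E_z[e^{irs\cdot w}]$. By \eqref{eq:psi}, $\E_xf_x-\psi$ vanishes where $|\phi_D(\omega)|\ge\delta$, and equals $1-\psi$ on the remaining event, which has probability at most $\zeta_d$. We have $|1-\psi|\le2\alpha+|s\cdot w_0|$ and $\E(s\cdot w_0)^4\le3\alpha^4$. So by \eqref{eq:waves}, \eqref{eq:bessel} and Cauchy--Schwarz, the bias is at most $C\alpha\zeta_d^{1/4}\le\alpha/(10d)$.

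Finally, $F_\ell(x)$ is the expectation over $(r,s)$ of $\operatorname{Re}(4i^\ell r^{3-\ell}f_x\nabla^\ell P/P)$. This quantity can be evaluated with one oracle call and has second moment $O(d^2/\delta^2)$. By Chebyshev's inequality, it suffices to average $O(d^2/(\delta^2t^2\beta))$ independent draws.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ucb}]
We may assume $\Gamma\ge1$. Take $n=\lceil d\,\Gamma^2\log(d/\beta)/\alpha^2\rceil$ samples. Let $H_j=F_2(x_j)$, $\overline H=\E H_j$, $N=\E[K(w)ww^\top]$ and $a=\alpha/\Gamma^2$. Define
\[
S=\frac1n\sum_{j=1}^n(H_j+aH_j^2)+\frac{3\alpha}dI.
\]

We first show that $S$ dominates $N$. We have $\|aH_j\|\le1/2$, and $e^{-t-t^2}\le1-t$ for $|t|\le1/2$. Thus $\E\exp(-aH_j-a^2H_j^2)\preceq I-a\overline H\preceq e^{-a\overline H}$. The logarithm is operator monotone, so $n$ applications of Fact~\ref{fact:lieb} give
\[
\E\tr\exp\Big(na\overline H-\sum_j(aH_j+a^2H_j^2)\Big)\le d.
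\]
By Markov's inequality, with probability $1-\beta$,
\[
\overline H-\frac1n\sum_j(H_j+aH_j^2)\preceq\frac{\log(d/\beta)}{an}I\preceq\frac\alpha dI.
\]
As $\|\overline H-N\|\le\alpha/d$, we get $S\succeq N+(\alpha/d)I$.

Next we bound the trace. The inliers contribute at most $\|w_0\|^2\le\alpha^2$ to $\tr N$, and $K(w)\|w\|^2\lesssim1$ everywhere. Hence $\tr N\lesssim\alpha$ and $\tr\overline H\lesssim\alpha$. Since $|\tr H_j|\le\sqrt d\,\Gamma$, Hoeffding's inequality gives $\frac1n\sum_j\tr H_j\le\tr\overline H+2\alpha$ with probability $1-\beta$. Also $a\tr H_j^2\le a\Gamma^2=\alpha$. Therefore $\tr S\lesssim\alpha$.

By Lemma~\ref{lem:kernel} we can compute, except with probability $\beta$, a symmetric $\widehat S$ with $\|\widehat S-S\|\le\alpha/d$. Then $\widehat S\succeq N$ and $\tr\widehat S\lesssim\alpha$. Using \eqref{eq:compare} and $(w-w_0)(w-w_0)^\top\preceq2ww^\top+2w_0w_0^\top$, we obtain
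\[
W^{1/2}M(W)W^{1/2}\preceq CN+2w_0w_0^\top\preceq C'N.
\]
The last step holds because the inliers give $N\succeq\frac7{16}w_0w_0^\top$. So $U=C'W^{-1/2}\widehat SW^{-1/2}$ has both properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:1d}]
Choose an integer $J=O(L)$ with $1.01^{-J}\rho\le1/R$, and let $I_j=[1.01^{j-J-1}\rho,\,1.01^{j-J}\rho]$ for $0\le j\le J$. Fix one of the vectors $u$. The length of $I_j$ is $1/101$ of its right endpoint, so by the ray condition at least half of the points $t\in I_j$ have $|\phi_D(tu)|\ge\delta$. Find such a point $t_j$ by random trials. Compute estimates $\psi_j$ of $\phi_\nu(t_ju)$ with error at most $\alpha/50$, for all $j$ and $u$ at once.

By \eqref{eq:psi}, $\psi_je^{-it_ju\cdot\mu}$ lies in the disc of radius $1.02\alpha$ about $1-\alpha\ge0.51$. Its argument therefore has magnitude at most $\arcsin(2\alpha)\le\pi\alpha$. Put $a_{-1}=0$ and
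\[
a_j=a_{j-1}+\operatorname{Arg}\big(\psi_je^{-it_ja_{j-1}}\big)/t_j,
\]
where $\operatorname{Arg}$ takes values in $(-\pi,\pi]$. If $t_j|a_{j-1}-u\cdot\mu|+\pi\alpha<\pi$, no wrapping occurs and $t_j|a_j-u\cdot\mu|\le\pi\alpha$. This condition holds for $j=0$ since $t_0R\le1$. It holds inductively for $j\ge1$ since $t_j/t_{j-1}\le1.01^2$ and $0.49\,(1+1.01^2)<1$. Thus $a_J$ has error at most $\pi\alpha/t_J\le2\pi\alpha/\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}(ii)]
The matrix $r^2W$ satisfies the same bounds as $W$, so it suffices to treat $r=1$. Let $f(s)=\phi_D(W^{1/2}s)$, $\gamma(y)=e^{-\|y\|_W^2/2}$ and $Z=\E_sf=\E_y\gamma\ge e^{-\tau^2/2}$. Let $y,y'\sim D$ be independent, and put $X=y^\top Wy'$.

The degree-$j$ Hermite components of $e^{ia\cdot s}$ and $e^{ia'\cdot s}$ have inner product $e^{-(\|a\|^2+\|a'\|^2)/2}(a\cdot a')^j/j!$. Hence
\[
\|f_j\|_{L^2}^2=\E[\gamma(y)\gamma(y')X^j]/j!=Z^2\,\mathbf E_\gamma[X^j]/j!,
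\]
where $\mathbf E_\gamma$ is expectation under the law of $(y,y')$ reweighted by $\gamma(y)\gamma(y')/Z^2$. For $t=\pm\lambda^{-1/2}$, sub-Gaussianity gives $\E_{y'}e^{tX}\le e^{\|Wy\|^2/(2\lambda)}\le1/\gamma(y)$. Consequently $\mathbf E_\gamma e^{tX}\le Z^{-2}\le e^{\tau^2}$.

Let $q=\ln(1/\zeta_d)\ge2$, so that $q\tau^2\sqrt\lambda$ is at most a small constant. By Fact~\ref{fact:conc}(iii), dominated convergence and Jensen's inequality,
\[
\|f-Z\|_{L^q}^2\le Z^2\big(\mathbf E_\gamma e^{(q-1)X}-1\big)\le Z^2\big(e^{q\tau^2\sqrt\lambda}-1\big)\le Z^2/36.
\]
Markov's inequality gives $\pr[|f|<Z/2]\le3^{-q}\le\zeta_d$.
\end{proof}

\section{Omitted Content from Section~\ref{sec:lb}}\label{app:lb}

\begin{proof}[Proof of Claim~\ref{cl:random}]
The first coordinate of the difference of two elements of $\Xi$ has density at most $1/H$. So (S) fails with probability $O(m^2B/H)=o(1)$.

Fix $v$ with a coordinate $|v_k|\ge h/N$. Given the other coordinates of $\omega_j$, the variable $\omega_j\cdot v$ is uniform on an interval of length at least $2\pi$. Thus $\cos(\omega_j\cdot v)\le-1/2$ with probability at least $1/6$. The set $\{h/N\le\|v\|_\infty\le4\}$ contains an $\ell_\infty$-net of radius $1/(2dH)$ and size $e^{O(\ell d\log d)}$. Except with probability $e^{O(\ell d\log d)}(5/6)^{d^2}=o(1)$, every point of the net has such an index $j$. Passing from a net point to a point that it covers changes $\omega_j\cdot v$ by at most $1/2$. This proves (W).
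\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plant}]
\emph{A reproducing kernel and its envelope.} Consider the de la Vall\'ee Poussin kernel
\[
k_1(t)=\frac{\cos(dt)-\cos(Bt)}{\pi(B-d)t^2},\qquad\widehat k_1(\omega)=\frac{(B-|\omega|)_+-(d-|\omega|)_+}{B-d}.
\]
It is a combination of two Fej\'er densities with coefficients $B/(B-d)$ and $-d/(B-d)$, so $\|k_1\|_{L^1}\le1+2/d$. We have $|k_1'(t)|\lesssim B^2/(1+t^2)$, by Fourier inversion for $|t|\le1$ and by differentiation for $|t|\ge1$. Let $k(z)=\prod_jk_1(z_j)$. Then $\widehat k$ equals $1$ on $[-d,d]^d$ and vanishes outside $[-B,B]^d$.

Let $a(t)=1/(\pi d(1+t^2))$, and let $G$ be the density proportional to $\prod_j(|k_1(z_j)|+a(z_j))$. This product has integral at most $(1+3/d)^d\le e^3$, so it is at most $e^3G$. The coordinates of $G$ are independent, and each can be drawn by rejection from the Cauchy distribution, since $|k_1(t)|\lesssim B/(1+t^2)$.

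As $\|\mu\|_\infty\le d^{-9}$, we have $|k_1(t-\mu_j)-k_1(t)|\le\gamma a(t)$ with $\gamma=O(d^{-4})\le1$. Expanding the products,
\begin{equation}\label{eq:env}
|k(z-\mu)-k(z)|\le\prod_j\big(|k_1(z_j)|+\gamma a(z_j)\big)-\prod_j|k_1(z_j)|\le\gamma e^3G(z).
\end{equation}

\emph{The adversary.} Index the phases by $\Xi$, with $\vartheta_0=0$ and $\vartheta_{\pm\omega_j}=\pm\vartheta_j$. Define
\[
\kappa(z)=\sum_{\xi\in\Xi}\Big(e^{-i\vartheta_\xi}e^{i\xi\cdot z}k(z)-e^{i\xi\cdot(z-\mu)}k(z-\mu)\Big).
\]
This function is real, since $\Xi$ is symmetric. Its integral is $\sum_\xi(e^{-i\vartheta_\xi}-1)\widehat k(\xi)$, which is zero by (S). By \eqref{eq:env} and the assumption on the phases, each summand has magnitude $O(d^{-4})G(z)$. Hence $|\kappa|\le O(d^{-2})G\le\alpha G$ for large $d$. It follows that
\[
Q\eqdef G+\frac{1-\alpha}\alpha\,\kappa
\]
is a probability density. With this $Q$, a contaminated sample has density
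\[
(1-\alpha)\big(p^0(\cdot-\mu)+p^0*\kappa\big)+\alpha\,p^0*G.
\]

\emph{Matching.} It remains to compare $p^0(\cdot-\mu)+p^0*\kappa$ with $p^\vartheta$. Write
\[
p^\vartheta(x)=g(x)\sum_{\xi\in\Xi}\eta_\xi e^{-i\vartheta_\xi}e^{i\xi\cdot x},\qquad\eta_0=1/Z,\quad\eta_{\pm\omega_j}=\eta/(2Z).
\]
Let $f=f_1^{\otimes d}$, with $f_1$ from Fact~\ref{fact:band} for $\rho=d$, so that $\|g-f\|_{L^1}\le e^{-\Omega(d^2)}$. Define $f^\vartheta$ by replacing $g$ with $f$ in the last display. By (S) and the properties of $\widehat k$, the convolution of $e^{i\xi\cdot x}f(x)$ with $e^{i\xi'\cdot x}k(x)$ equals $e^{i\xi\cdot x}f(x)$ if $\xi=\xi'$, and is zero otherwise. We therefore have the exact identity
\[
f^0*\kappa=f^\vartheta-f^0(\cdot-\mu).
\]
Since $\sum_\xi\eta_\xi\le2$ and $\|\kappa\|_{L^1}\le1$, replacing $f$ by $g$ changes each side by $e^{-\Omega(d^2)}$ in $L^1$.
\end{proof}

\section{Applications to Well-Known Families}\label{app:apps}

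All algorithms in this section succeed with probability at least $2/3$.

\begin{corollary}[Sub-Gaussian distributions]
For every sub-Gaussian $D$, one can estimate $\mu$ to error $\eps$ in sample-polynomial time from $\alpha^{-2}\big(\wO(d)\,2^{O(T^2)}+2^{O(T^2\log2T)}\big)$ samples.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:reduction} with accuracy $\eps/3$ leaves a subspace of dimension $m=2^{O(T^2)}$. Projections of $D$ are sub-Gaussian. Apply Proposition~\ref{prop:main} on this subspace, with $\tau=CT$, with $\lambda=c/(\tau^4\log^2m)$ as in Lemma~\ref{lem:flat}(ii), and with the center from \eqref{eq:theta0}. This costs $2^{O(T^2)}/\alpha^2$ samples and error $\eps/3$. It leaves a subspace of dimension $k\lesssim\tau^6\log^4m\lesssim T^{14}$.

For a unit vector $u$, the function $f(t)=\phi_D(tu)$ is entire, with $f(0)=1$ and $|f(t)|\le e^{|t|^2/2}$. Apply Fact~\ref{fact:cartan} with $\gamma=\zeta/8$ and each $R\le\rho$. It shows that $D$ satisfies the $(\rho,\zeta^{O(\rho^2)},\zeta)$-ray condition for all $\rho>0$ and $\zeta\le1/2$. Take $\rho=CT$ and $\zeta=\zeta_k$, so that $1/\delta=2^{O(T^2\log2T)}$. After recentering at $\theta_0$, Theorem~\ref{thm:ray} estimates the last component of $\mu$ to error $\eps/3$.
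\end{proof}

\begin{corollary}[Log-concave distributions]
For every log-concave $D$ with mean zero and $\Cov(D)\preceq I$, one can estimate $\mu$ to error $\eps$ in sample-polynomial time from $\alpha^{-2}\big(\wO(d)\,2^{O(T^2)}+\exp(2^{O(T^2)})\big)$ samples.
\end{corollary}

\begin{proof}
By Borell's lemma there is an absolute constant $a>0$ with $\E e^{a|u\cdot y|}\le2$ for all unit $u$. So $f(t)=\phi_D(tu)$ is continuous and bounded by $2$ on the strip $0\le\operatorname{Im}t\le a$, and is analytic inside it. By Jensen's inequality, $f(ia/2)\ge1$. The function $\ln(2/|f|)$ is nonnegative and superharmonic. Integrating it against the harmonic measure of the strip at $ia/2$ gives
\[
\int_\R\frac{\ln(2/|f(t)|)}{2a\cosh(\pi t/a)}\,dt\le\ln2.
\]
Hence, for $\rho\ge1$, the set $\{t\in[0,\rho]:|f(t)|<\delta\}$ has measure at most $e^{O(\rho)}/\ln(2/\delta)$. Also $|f|\ge1/2$ on $[0,1]$. Thus $D$ satisfies the $(\rho,\delta,\zeta)$-ray condition with $\delta=\exp(-e^{O(\rho)}/\zeta)$. Apply Theorem~\ref{thm:reduction} with accuracy $\eps/2$. Then apply Theorem~\ref{thm:ray} with $\rho=CT$ on the remaining subspace, which has dimension $2^{O(T^2)}$.
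\end{proof}

We do not know whether the logarithm in the first exponent, or the double exponential in the second bound, is necessary. The next corollary uses the inequality $(1-\alpha)|\sin(\omega\cdot v/2)|\ge2\alpha$, which the witnesses in the upper bound of \cite{DIKL26} satisfy.

\begin{corollary}[Witnesses of bounded norm]
Let $D$ have mean zero and $\Cov(D)\preceq I$. Suppose that an oracle, given $v$ with $\|v\|\ge\eps$, returns $\omega$ with $\|\omega\|\le\rho$, $|\phi_D(\omega)|\ge\delta$ and $(1-\alpha)|\sin(\omega\cdot v/2)|\ge2\alpha$. Then $\mu$ can be estimated to error $2\eps$ from $n=2^{O(\rho^2)}\big(\wO(d)+\delta^{-2}\big)/\alpha^2$ samples, in time $\exp(2^{O(\rho^2)})\,\poly(n)$.
\end{corollary}

\begin{proof}
The hypothesis forces $\rho\ge4T$. Apply Theorem~\ref{thm:reduction} with accuracy $\alpha/(8\rho)$. By \eqref{eq:theta0}, a grid of $\exp(2^{O(\rho^2)})$ candidates in $\widehat\mu+V$ contains a point $\theta^*$ with $\|\theta^*-\mu\|\le\alpha/(4\rho)$. Query the oracle on each difference of two candidates that has norm at least $\eps$. Estimate $\phi_\nu$ to error $\alpha/4$ at all the returned frequencies, which takes $2^{O(\rho^2)}/(\alpha\delta)^2$ fresh samples.

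Output any candidate $\theta$ for which $(1-\alpha)e^{i\omega\cdot\theta}$ is within $3\alpha/2$ of the estimate at every returned $\omega$. By \eqref{eq:psi}, $\theta^*$ qualifies. Any qualifying $\theta$ has $2(1-\alpha)|\sin(\omega\cdot(\theta-\theta^*)/2)|\le3\alpha$ at all these frequencies, so $\|\theta-\theta^*\|<\eps$.
\end{proof}

A \emph{Gaussian scale mixture} is the law of $\sigma y_0$, where $y_0\sim\mathcal N(0,I)$ and $\sigma>0$ is independent of $y_0$. Its characteristic function is $\varphi(\|\omega\|)$, where $\varphi(t)=\E e^{-\sigma^2t^2/2}$ is positive and decreasing. Fix $R\ge3\eps$. Let $n^*(\eps)$ be the least number of samples with which some estimator attains error $\eps$ with probability $2/3$, for all $\|\mu\|\le R$ and all $Q$.

\begin{corollary}[Gaussian scale mixtures]\label{cor:scale}
For every Gaussian scale mixture, $n^*(\eps)\gtrsim1/\varphi(cT)$. Error $O(\eps)$ is attained from $n=\wO(d)/(\alpha\varphi(cT))^2\le\wO(d/\alpha^2)\,n^*(\eps)^2$ samples in time $\poly(n,\log(R/\eps))$.
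\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:ray} with $\rho=cT$. For the lower bound we use Fourier matching, as in \cite{KG25,DIKL26}. Fix a real Schwartz function $k_0$ on $\R$ whose transform equals $1$ on $[-1,1]$. Let $\rho=c'T$, $k(t)=\rho k_0(\rho t)$ and $\kappa=k-k(\cdot-3\eps)$. Then $\int\kappa=0$, and $\|\kappa\|_{L^1}\le3\eps\rho\|k_0'\|_{L^1}\le\alpha$ for small $c'$. On the first coordinate axis, define
\[
\nu_0=(1-\alpha)(\delta_0+\kappa_-)+a\delta_0,\qquad\nu_1=(1-\alpha)(\delta_{3\eps}+\kappa_+)+a\delta_0,
\]
where $\kappa_\pm$ are the positive and negative parts of $\kappa$, and $a\ge0$ makes both masses equal to one. These are valid shift distributions with locations $3\eps$ apart. The transform of $\nu_0-\nu_1$ vanishes on $[-\rho,\rho]$.

Given $\sigma$, the two sample distributions differ only in an independent first coordinate. There we may replace the Gaussian density by its approximation from Fact~\ref{fact:band}, rescaled to have bandwidth $\rho$, whose convolution with $\nu_0-\nu_1$ is zero. The total variation distance is therefore $O(e^{-\sigma^2\rho^2/16})$. Averaging over $\sigma$ bounds it by $O(\varphi(cT))$. An estimator with error $\eps$ distinguishes the two distributions, so it needs $\Omega(1/\varphi(cT))$ samples.
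\end{proof}

We finish with the remaining entries of Table~\ref{tab}. For an infinitely divisible $D$ with $\Cov(D)\preceq I$, the L\'evy--Khintchine formula and $1-\cos t\le t^2/2$ give $|\phi_D(\omega)|\ge e^{-\|\omega\|^2/2}$, so Theorem~\ref{thm:ray} applies with $\rho=CT$. The Gaussian, isotropic $p$-stable, multivariate Student (with fixed degrees of freedom) and multivariate Laplace laws are Gaussian scale mixtures. For $t\ge1$ their functions $\varphi(t)$ are $e^{-t^2/2}$, $e^{-t^p}$, $e^{-\Theta(t)}$ and $(1+t^2/2)^{-1}$, respectively. Theorem~\ref{thm:ray} gives the upper bounds and Corollary~\ref{cor:scale} gives the lower bounds.

\end{document}
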